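# Disagreement on Any Curve: The Limits of Disagreement-on-the-Line in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The disagreement between independently trained models can be measured without labels, which makes it attractive for predicting performance under distribution shift. Lee, Moniri, Huang, Dobriban and Hassani showed that in overparameterized ridgeless random features regression, target disagreement is a linear function of source disagreement as the width varies. They suggested that this is universal. We keep their Gaussian data, linear labels and least squares training, use ReLU neurons, and show that the line depends on the neurons being identical apart from their weight vectors. Gaussian biases of any positive variance break the line for generic trace-preserving shifts. Above an explicit variance threshold, a shift that increases the trace turns it into a power law, whose exponent we determine. If the neurons also have random gains, every continuous curve in the open positive quadrant is a uniform limit of disagreement curves. Disagreement can even approach an increasing line while source and target risk move in opposite directions. The proofs do not assume Gaussian equivalence.

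## 1 Introduction

Labels from a shifted domain are often unavailable, so the error on that domain must be inferred from other quantities. Baek et al. [BJRK22] observed that, across a family of networks, target and source disagreement tend to lie on a line exactly when target and source error do, and that the two lines nearly coincide.

Lee et al. [LMH+23] explained this in a random features model. For ridgeless interpolators of varying width, their independent and shared-sample disagreements lie exactly on lines, with the same slope as the risk. The exceptions they found require ridge regularization, underparameterization or shared weights. Their experiments led them to expect that the line persists well beyond their assumptions, and they left this question open. We therefore ask:

> *If we stay ridgeless and overparameterized, and draw the weights independently, how far from a line can disagreement be?*

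We show that it can be arbitrarily far. Our only change to the model is to give each ReLU neuron a random bias and a random gain, drawn from a law that does not depend on the width. A Gaussian bias alone is equivalent to keeping the original architecture and leaving the inputs uncentered.

The mechanism is as follows. A very wide network interpolates mainly with the neurons that vary most on the source domain. A narrower network must also use neurons that are almost silent there, and it gives them large coefficients. These neurons may respond to the shift quite differently. The width thus selects which neurons determine the slope.

### 1.1 Main Contributions

- We compute the limiting shared-sample disagreement and risk of networks with unequal neurons under trace-preserving shifts, and bound them under general shifts (Theorem 3.1).

- For Gaussian biases of any variance $\sigma_b^2>0$, we prove that the exact line fails for generic trace-preserving shifts (Theorem 4.1).

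- Near the interpolation threshold, we prove that $\mathrm{Dis}^{\rm t}=(\mathrm{Dis}^{\rm s})^{\vartheta+o(1)}$, where
$$\vartheta=\max\{1,\ \sigma_b^2(1/m_{\rm s}-1/m_{\rm t})\}$$
and $m_{\rm s},m_{\rm t}$ are the average input variances (Theorem 4.2). When $\vartheta>1$, even a linear upper bound on target disagreement is impossible.

- With gains and biases, we approximate every continuous curve in $(0,\infty)^2$ (Theorem 4.3 and Corollary 4.4). We also show that a disagreement line can predict the wrong sign for the slope of the risk (Corollary 4.5).

### 1.2 Related Work

**Linear relations and their failures.** The risk line for random features is due to [TAP21], and the disagreement line to [LMH+23]. Linear and monotone risk relations for other estimators appear in [LLH24]. Curved or inverted relations between accuracies have been attributed to subpopulation shift, spurious features and label noise [LMK+23, TLOA23, SHY+24]. At fixed sample size, [DCP25] show that the variance of a random features predictor need not have the form it takes for Gaussian features. To our knowledge, no earlier work obtains a nonlinear exponent, or arbitrary shapes, for the relation between source and target disagreement.

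**Unequal neurons.** Random biases and mixtures of activations were analyzed without distribution shift in [ALP22, MYC24]. Our self-consistent equations (3) are those of [ALP22, Theorem 1]. The interpretation of an averaged random features predictor through an effective ridge follows [JSS+20].

**Designed learning curves.** [CMBK21] prescribe the rises and falls of one risk curve by choosing the data distribution. We prescribe the values of two disagreements at once, with Gaussian data. Our construction uses an idea from [MSA+22]: a spectrum decaying with exponent $\alpha$ produces excess risk proportional to $\alpha-1$.

**Technical tools.** Leaving out one neuron is a standard method [LLC18]. A deterministic equivalent for the test error with centered features is proved in [LP23]. That result has a single scalar leverage, whereas our examples require the leverage to vary between neurons.

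## 2 Preliminaries

### 2.1 Problem Setting

As in [LMH+23], the training inputs $x_1,\dots,x_n$ are independent draws from $\mathcal D_{\rm s}=\mathsf N(0,\Sigma_{\rm s})$ on $\mathbb R^d$. The labels are $y_i=\beta^\top x_i/\sqrt d+\varepsilon_i$, with independent $\beta\sim\mathsf N(0,I_d)$ and $\varepsilon_i\sim\mathsf N(0,\sigma_\varepsilon^2)$. We collect them in $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^n$.

A neuron has a weight vector $w\sim\mathsf N(0,I_d)$ and an independent *type* $\theta=(c,b)\sim\pi$, consisting of a gain and a bias. It computes
$$f(x)=\sigma_\theta(w^\top x/\sqrt d),\qquad \sigma_\theta(u)=c\max(u+b,0).$$
Let $z=(f(x_i))_{i\le n}$ be its vector of training activations. Ridge regression with penalty $\gamma>0$ on $N$ independent neurons gives
$$\hat y(x)=Y^\top\Big(\frac1N\sum_{a=1}^N z_az_a^\top+\gamma I\Big)^{-1}\frac1N\sum_{a=1}^N z_af_a(x).\tag{1}$$
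The ReLU model of [LMH+23] is the case $\pi=\delta_{(1,0)}$. We call the case $c=1$, $b\sim\mathsf N(0,\sigma_b^2)$ with $\sigma_b>0$ the *Gaussian bias model*.

*Remark 2.1.* Append the constant coordinate $\sigma_b\sqrt d$ to every source and target input. A bias-free ReLU network with standard Gaussian weights then becomes the Gaussian bias model, up to a rescaling of $\gamma$. Theorems 4.1 and 4.2 therefore also apply to the original architecture, with inputs whose common mean is nonzero.

### 2.2 Distribution Shift and Disagreement

The target domain is $\mathcal D_{\rm t}=\mathsf N(0,\Sigma_{\rm t})$. For $j\in\{\rm s,t\}$ and $x\sim\mathcal D_j$, the disagreement of two models with independent neurons is $\mathbb E(\hat y_1(x)-\hat y_2(x))^2$. We write $\mathrm{Dis}^j_{\rm SS}$ when they share the training sample, and $\mathrm{Dis}^j_{\rm I}$ when their samples are independent given $\beta$. The risk is $\mathrm{Risk}^j=\mathbb E(\hat y(x)-\beta^\top x/\sqrt d)^2$.

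### 2.3 Conditions

The following conditions hold throughout.

**Condition 2.2.** We have $d/n\to\phi$ and $d/N\to\psi$, with $r:=\psi/\phi\in(0,1)$.

**Condition 2.3.** The norms $\|\Sigma_j\|$ are uniformly bounded. If $(\lambda_i^{\rm s},v_i)$ are the eigenpairs of $\Sigma_{\rm s}$, the empirical law of $(\lambda_i^{\rm s},v_i^\top\Sigma_{\rm t}v_i)$ converges to the law $\mu$ of a pair $(\lambda^{\rm s},\lambda^{\rm t})$. Both means $m_j=\mathbb E_\mu\lambda^j$ are positive.

**Condition 2.4.** The law $\pi$ does not depend on $n,d,N$. The gain lies in a compact subset of $(0,\infty)$, and the bias has finite moments of all orders.

A shift is *trace-preserving* if $m_{\rm t}=m_{\rm s}$. For $Z\sim\mathsf N(0,1)$, define the following functions of the type:
$$\eta_j=\mathbb E\sigma_\theta(\sqrt{m_j}Z),\qquad \rho_j=\big(\mathbb E\sigma_\theta'(\sqrt{m_j}Z)\big)^2,\qquad e_j=\mathbb E\sigma_\theta(\sqrt{m_j}Z)^2,$$
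$$\zeta_j=e_j-\eta_j^2-m_j\rho_j,\qquad \chi=\mathbb E\big[\sigma_\theta(\sqrt{m_{\rm s}}Z)(Z^3-3Z)\big]/\sqrt6 .$$
Thus $\zeta_j$ is the variance of the nonlinear part of a neuron. The third Hermite coefficient $\chi$ vanishes only when $b=0$.

## 3 Asymptotics of Disagreement

### 3.1 Ridge Setting

Let $\nu$ be the limiting spectral law of $G=X^\top X/d$. For $\omega>0$, put
$$\kappa(\omega)=\int\frac{d\nu(u)}{u+\omega},\qquad \mathcal I_j(\omega)=\mathbb E_\mu\frac{\phi\lambda^j}{\phi+\kappa(\omega)\lambda^{\rm s}},\qquad \mathcal R_j=\mathcal I_j+(\sigma_\varepsilon^2-\omega)\mathcal I_j'.\tag{2}$$
The function $\mathcal R_j$ is the limiting risk of linear ridge regression with penalty $\omega$.

Write $p=(p_0,p_1)=(\zeta_{\rm s},\rho_{\rm s})$ and $v=(\sigma_\varepsilon^2,1)$. Let $g=(g_0,g_1)$ be the positive solution of
$$g_i=r\int\frac{u^i\,d\nu(u)}{k_0+k_1u},\qquad k_0=\gamma+\mathbb E_\pi\frac{p_0}{1+q},\qquad k_1=\mathbb E_\pi\frac{p_1}{1+q},\qquad q=p\cdot g.\tag{3}$$
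Define $2\times2$ matrices, indexed by $i,l\in\{0,1\}$, by
$$T_{il}=r\int\frac{u^{i+l}\,d\nu(u)}{(k_0+k_1u)^2},\qquad U_{il}=\mathbb E_\pi\frac{p_ip_l}{(1+q)^2}.$$
Finally, let
$$h=T(v+Uh),\qquad A=\frac{p\cdot h}{(1+q)^2},\qquad \omega=\frac{k_0}{k_1}.\tag{4}$$
Lemma A.2 shows that these objects are well defined for all $\gamma\ge0$. We call $\omega$ the *effective ridge*.

**Theorem 3.1 (Disagreement with unequal neurons).** *Fix $\gamma>0$ and $j\in\{\rm s,t\}$.*

*(i) If $m_j=m_{\rm s}$, then*
$$\lim\mathrm{Dis}^j_{\rm SS}=2\,\mathbb E[A\rho_{\rm s}]\,\big(\mathcal I_j(\omega)-\omega\mathcal I_j'(\omega)\big)+2\,\mathbb E[A\zeta_{\rm s}]\,\big(1+\mathcal I_j'(\omega)\big),\tag{5}$$
*and $\lim\mathrm{Risk}^j=\frac12\lim\mathrm{Dis}^j_{\rm SS}+\mathcal R_j(\omega)$.*

*(ii) For any $m_j$, provided $b$ is not almost surely zero,*
$$\liminf\mathrm{Dis}^j_{\rm SS}\ge2\,\mathbb E[A\zeta_j],$$
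$$\limsup\mathbb E\,\hat y(x)^2\le\Big(\max_i\frac{h_i}{g_i}+\frac{K}{\mathbb E[\chi^2/(1+q)]}\Big)\,\mathbb E\frac{e_j}{1+q}.$$
*Here $x\sim\mathcal D_j$, and $K$ depends only on $\phi$, $\sigma_\varepsilon$ and $\sup\|\Sigma_{\rm s}\|$.*

**Proof idea.** We view the neurons as samples in a second regression problem, which predicts the function $f_a$ from the vector $z_a$. Disagreement is a derivative of the optimal value of that problem with respect to its penalty. One leave-one-out identity determines this value.

### 3.2 Ridgeless Limit

As in [LMH+23], we send $\gamma\to0$ after taking the high-dimensional limit. The continuity statement in Lemma A.2 gives the following.

**Corollary 3.2.** *Theorem 3.1 remains valid in the ridgeless limit, with (3) and (4) evaluated at $\gamma=0$.*

For trace-preserving shifts, let $D_j(\psi)$ and $E_j(\psi)$ denote the ridgeless limits of $\mathrm{Dis}^j_{\rm SS}$ and $\mathrm{Risk}^j$. We call $\psi\mapsto(D_{\rm s},D_{\rm t})$ the *disagreement curve*.

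If there is only one type, then $\omega=\zeta_{\rm s}/\rho_{\rm s}$ at every width, and (5) reduces to
$$D_j=\frac{2\psi\kappa}{\phi-\psi}(\sigma_\varepsilon^2+\mathcal I_{\rm s})(\omega+\mathcal I_j).$$
This recovers the shared-sample line of [LMH+23], whose slope is
$$\mathsf a(\omega)=\frac{\omega+\mathcal I_{\rm t}(\omega)}{\omega+\mathcal I_{\rm s}(\omega)}.$$
With several types, the effective ridge can change with the width.

## 4 How Far Can Disagreement Be from a Line?

### 4.1 Gaussian Biases

We first show that no positive bias variance is small enough to preserve the exact line.

**Theorem 4.1 (Failure of the exact line).** *Consider the Gaussian bias model. Fix $\phi,\sigma_b,\sigma_\varepsilon$ and a law for $\lambda^{\rm s}$ with at least five positive support points. There is a rational function $F$, nonconstant on those points, with the following property. If a trace-preserving shift satisfies*
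$$\mathbb E_\mu[(\lambda^{\rm t}-\lambda^{\rm s})F(\lambda^{\rm s})]\ne0,$$
*then its disagreement curve is not contained in any line.*

The shifts that preserve the line therefore lie in a proper hyperplane. Shifts outside it exist arbitrarily close to the source. For example, take $\lambda^{\rm t}=\lambda^{\rm s}(1+\iota(F(\lambda^{\rm s})-\bar F))$, where $\bar F=\mathbb E[\lambda^{\rm s}F(\lambda^{\rm s})]/m_{\rm s}$ and $\iota>0$ is small.

When the trace increases, the departure from a line can be unbounded.

**Theorem 4.2 (Power law).** *Consider the Gaussian bias model under any shift. Let $\mathcal Q$ be any of $\mathrm{Dis}^j_{\rm SS}$, $\mathrm{Dis}^j_{\rm I}$ and $\mathrm{Risk}^j$. As $\psi\uparrow\phi$, both $\liminf_{\gamma\to0}\liminf_n\mathcal Q$ and $\limsup_{\gamma\to0}\limsup_n\mathcal Q$ are of the form*
$$(1-\psi/\phi)^{-\vartheta_j+o(1)},\qquad \vartheta_j=\max\Big\{1,\ \sigma_b^2\Big(\frac1{m_{\rm s}}-\frac1{m_j}\Big)\Big\}.$$

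The source exponent is always $1$. The target exponent has a transition at $\sigma_b^2(1/m_{\rm s}-1/m_{\rm t})=1$ and can take any larger value. For example, if $\Sigma_{\rm s}=I$, $\Sigma_{\rm t}=2I$ and $\sigma_b=2$, then $\mathrm{Dis}^{\rm t}=(\mathrm{Dis}^{\rm s})^{2+o(1)}$. Above the transition, no inequality $\mathrm{Dis}^{\rm t}\le C_1\mathrm{Dis}^{\rm s}+C_2$ holds across all overparameterized widths.

### 4.2 Gains and Biases

With a suitable type law, both the source disagreement and the effective ridge can be prescribed as functions of the logarithm of the width.

**Theorem 4.3 (Prescribed disagreement).** *Fix a trace-preserving shift and continuous functions $\bar D,\bar\omega:[0,1]\to(0,\infty)$. There are compactly supported type laws $\pi_M$ such that, at the widths $N/n\to e^{M(1+u)}$,*
$$D_{\rm s}\to\bar D(u),\qquad D_{\rm t}\to\mathsf a(\bar\omega(u))\,\bar D(u),\qquad E_j-\tfrac12D_j\to\mathcal R_j(\bar\omega(u))$$
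*as $M\to\infty$, uniformly in $u\in[0,1]$.*

For each $M$, a single law $\pi_M$ serves all widths. Call a curve $[0,1]\to(0,\infty)^2$ *attainable* if it is a uniform limit of disagreement curves parameterized in this way.

**Corollary 4.4 (Any curve).**

*(a) Fix a trace-preserving shift. If $\mathbb E[\lambda^{\rm t}\mid\lambda^{\rm s}]=\lambda^{\rm s}$ almost surely, then $D_{\rm t}=D_{\rm s}$ for every $\pi$. Otherwise, there is a nonempty open cone in which every continuous curve is attainable.*

*(b) Every continuous curve in $(0,\infty)^2$ is attainable for $\phi=1$ and some trace-preserving $\mu$ with three atoms.*

Circles and decreasing segments are both attainable. Moreover, observing an increasing line does not determine the direction of the risk trend.

**Corollary 4.5 (A line with the wrong sign).** *In the second case of Corollary 4.4(a), the laws $\pi_M$ can be chosen so that $(D_{\rm s},D_{\rm t})$ converges uniformly to a nondegenerate segment of positive slope, while $(E_{\rm s},E_{\rm t})$ converges uniformly to a strictly decreasing arc.*

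**Table 1.** Shared-sample disagreement of ridgeless, overparameterized ReLU networks.

| Neurons | Shift | Target versus source |
|---|---|---|
| Equal gains, no biases | Any | Line [LMH+23] |
| Gaussian biases | Generic, with $m_{\rm t}=m_{\rm s}$ | Not a line (Theorem 4.1) |
| Gaussian biases | $\sigma_b^2(1/m_{\rm s}-1/m_{\rm t})>1$ | Superlinear power law (Theorem 4.2) |
| Chosen gains and biases | Chosen, with $m_{\rm t}=m_{\rm s}$ | Arbitrarily close to any curve (Corollary 4.4) |

## 5 Conclusion

Gaussian data, linear labels and overparameterized interpolation do not suffice for disagreement-on-the-line. A Gaussian bias or a nonzero input mean can change the exponent of the relation, and unequal gains allow any shape.

Our results have limits. The power law describes the approach to the interpolation threshold, up to subpolynomial factors. The curves of Theorem 4.3 use gains and widths spanning many orders of magnitude. Neither result excludes a good linear fit over a moderate range of widths, such as those observed in [LMH+23]. They show that a guarantee for such a fit needs assumptions on how the neurons differ.

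## A Technical Tools

### A.1 ReLU Constants

**Lemma A.1.** *Let $c=1$. The functions $\rho_j,\zeta_j$ of $b$ are positive, continuous and bounded, and $\rho_j$ is increasing. The ratio $\zeta_j/\rho_j$ is a decreasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. As $b\to-\infty$,*
$$\log\zeta_j\sim\log e_j\sim-\frac{b^2}{2m_j},\qquad \log\rho_j\sim-\frac{b^2}{m_j}.$$

*Proof.* Let $x=b/\sqrt{m_j}$ and let $\Phi$ be the normal distribution function. Write $\mathsf m(x)=x\Phi(x)+\Phi'(x)$ and $\mathsf v(x)$ for the mean and variance of $(x+Z)_+$. Then $\rho_j=\Phi^2$ and $\zeta_j=m_j(\mathsf v-\Phi^2)$. The latter is positive because ReLU is not affine, and bounded because $\mathsf v\le1$.

Mills' ratio gives the tail estimates, so $\zeta_j/\rho_j\to\infty$ at $-\infty$. The ratio tends to $0$ at $+\infty$ because $\mathsf v,\Phi\to1$. For monotonicity, use
$$\mathsf v'=2\mathsf m(1-\Phi),\qquad \Phi=\mathsf v+\mathsf m\,\mathsf m(-x),\qquad \Phi'=\mathsf m(1-\Phi)+\Phi\,\mathsf m(-x).$$
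These identities give
$$(\mathsf v/\Phi^2)'=-2\,\mathsf m(-x)\big[\Phi\,\mathbb E(x+Z)_+^2-\mathsf m^2\big]/\Phi^3,$$
which is negative by Cauchy–Schwarz. ∎

### A.2 The Self-Consistent Equations

Let $(3_\tau)$ denote (3) with $\tau(\sigma_\varepsilon^2+u)$ added to the denominator $k_0+k_1u$.

**Lemma A.2.** *For $\gamma\ge0$, equations (3) and (4) have unique positive solutions $g,h$, and these are continuous in $\gamma$. For $\gamma>0$ and small $|\tau|$, equation $(3_\tau)$ has a unique positive solution $g(\tau)$, which is smooth and satisfies $g'(0)=-h$. At $\gamma=0$,*
$$\mathbb E\frac q{1+q}=r,\qquad g_1=\mathcal I_{\rm s}(\omega)g_0,\qquad \mathbb EA=(\sigma_\varepsilon^2+\mathcal I_{\rm s}(\omega))g_0.\tag{6}$$

*Proof.* Write the equation as $g=\mathcal F(g)$. The map $\mathcal F$ is increasing, and $\mathcal F(xg)<x\mathcal F(g)$ for $x>1$. Uniqueness follows as in [Yat95]: if two solutions had $x=\max_i\tilde g_i/g_i>1$, then $\tilde g\le\mathcal F(xg)<xg$, a contradiction.

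For $\gamma>0$, the range of $\mathcal F$ lies in a compact box in $(0,\infty)^2$, so a fixed point exists. At $\tau=0$ we have
$$r=k\cdot g=\gamma g_0+\mathbb E\frac q{1+q}.$$
Since $r<1$ and $p>0$, this keeps $g$ bounded as $\gamma\to0$. Since $k$ is bounded, $g$ also stays away from zero. Taking limit points proves existence at $\gamma=0$ and continuity.

The Jacobian of $\mathcal F$ is $TU$. We have $Tk=g$ and $Ug=\mathbb E[pq/(1+q)^2]<k$, so $TUg<g$. The positive matrix $TU$ therefore has spectral radius below one. This gives the claims about $h$, and the implicit function theorem gives those about $g(\tau)$.

At $\gamma=0$, pairing the equation for $h$ with $k$ yields $(k-Ug)\cdot h=g\cdot v$. The left side is $\mathbb EA$. Finally, $g_1/g_0=(1-\omega\kappa)/\kappa=\mathcal I_{\rm s}$ by (7) below. ∎

### A.3 Sample Covariance Matrices

Let $S=XX^\top/d$. We use the following form of the Marchenko–Pastur theorem [SB95; RM11, Theorem 1]. Almost surely, the spectral law of $G$ converges to a compactly supported law $\nu$, and for every $\omega>0$,
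$$\kappa(\omega)\big(\omega+\mathcal I_{\rm s}(\omega)\big)=1,\qquad \frac\omega d\operatorname{tr}\Sigma_j(S+\omega I)^{-1}\to\mathcal I_j(\omega).\tag{7}$$
The law $\nu$ has mean $m_{\rm s}$ and variance $\mathbb E(\lambda^{\rm s})^2/\phi>0$. The trace expression in (7) is concave in $\omega$, so its derivative converges too. Hence
$$\frac1d\operatorname{tr}\Sigma_jS(S+\omega I)^{-2}\to\mathcal I_j',\qquad \frac{\omega^2}d\operatorname{tr}\Sigma_j(S+\omega I)^{-2}\to\mathcal I_j-\omega\mathcal I_j'.\tag{8}$$

Put $\hat m=\operatorname{tr}\Sigma_{\rm s}/d$. Standard Gaussian concentration also gives, almost surely,
$$\limsup\|G\|\le K_0,\qquad \max_{i,l}|G_{il}-m_{\rm s}\delta_{il}|\to0,\qquad \sum_i(G_{ii}-\hat m)^2=O(1),\tag{9}$$
where $K_0=(1+\phi^{-1/2})^2\sup\|\Sigma_{\rm s}\|$.

### A.4 Moments of One Neuron

Fix a sequence of matrices $X$ satisfying Section A.3. Regard $f$ as an element of $\mathcal H=L^2(\mathcal D_j)$. Operators from $\mathbb R^n$ to $\mathcal H$ carry the Hilbert–Schmidt inner product and norm $\|\cdot\|_F$. Define $(Ly)(x)=x^\top Xy/d$, so that $\|L\|=O(n^{-1/2})$. A subscript $\theta$ denotes averaging over $w$ with the type fixed.

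**Lemma A.3.** *Let $\hat\eta=\mathbb E\sigma_\theta(\sqrt{\hat m}Z)$, which tends to $\eta_{\rm s}$. For each type,*
$$\|\mathbb E_\theta z-\hat\eta\mathbf 1\|=O(1),\qquad \|\operatorname{Cov}_\theta(z)-\zeta_{\rm s}I-\rho_{\rm s}G\|_F=o(\sqrt n),$$
$$\|\mathbb E_\theta f-\eta_j\|\to0,\qquad \mathbb E_\theta\|f\|^2\to e_j,\qquad \|\operatorname{Cov}_\theta(f,z)-\sqrt{\rho_j\rho_{\rm s}}\,L\|_F\to0.$$
*The normalized errors are bounded by a fixed polynomial in $|b|$, so the estimates can be integrated against $\pi$.*

*Proof.* The statements about means and $\mathbb E_\theta\|f\|^2$ follow from the Lipschitz property of $\sigma_\theta$, from (9), and from $\|x\|^2/d\to m_j$ in every moment.

Let $(Z_1,Z_2)$ be centered Gaussian with variances $u_1,u_2$ and covariance $t$. Put $\dot\sigma(u)=\mathbb E\sigma_\theta'(\sqrt uZ)$. The Hermite expansion and the bound $\operatorname{Var}\sigma_\theta(Z_i)\le c^2u_i$ give
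$$\big|\operatorname{Cov}(\sigma_\theta(Z_1),\sigma_\theta(Z_2))-\dot\sigma(u_1)\dot\sigma(u_2)t\big|\le c^2t^2/\sqrt{u_1u_2}.$$
For $\operatorname{Cov}_\theta(z)$, the off-diagonal errors are thus $o(1)|G_{il}|$ and the diagonal errors are $o(1)$, uniformly in the indices. The claim follows since $\|G\|_F=O(\sqrt n)$.

For $\operatorname{Cov}_\theta(f,z)$, put $t_i=x^\top x_i/d$. Each $t_i$ is Gaussian with variance $O(1/d)$, so $\max_i|t_i|\to0$ in probability. The $i$th error is therefore at most $\iota_n(x)|t_i|$, where $\iota_n$ is bounded and tends to zero in probability. Since $\sum_it_i^2\le\|G\|\|x\|^2/d$, the expected sum of squared errors vanishes. ∎

The map $w\mapsto z$ is $O(1)$-Lipschitz, so the Gaussian Poincaré inequality gives $\|\operatorname{Cov}_\theta(z)\|=O(1)$. Call a deterministic sequence of operators $P$ *tame* if $\|P\|_F+\|P\mathbf 1\|=O(1)$. We will use two consequences of Lemma A.3.

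- If $P$ is tame, then $\|Pz\|$ has bounded moments of all orders, by Gaussian concentration.
- If $\|P\|_F$ and $\mathbb E\|Pz\|^2$ are bounded, then $P$ is tame, because $\mathbb Ez=(\mathbb E\hat\eta)\mathbf 1+O(1)$ and $\mathbb E\eta_{\rm s}>0$.

## B Proofs

### B.1 Proof of Theorem 3.1

Given $X$, the labels have covariance $\Omega=G+\sigma_\varepsilon^2I$. Write $\|P\|_\Omega^2=\operatorname{tr}P\Omega P^*$. By (1), $\hat y=\hat PY$, where $\hat P$ minimizes
$$\frac1N\sum_a\|f_a-Pz_a\|^2+\gamma\|P\|_F^2.$$
Conditionally on $X$, it follows that
$$\mathrm{Dis}^j_{\rm SS}=2\,\mathbb E\|\hat P-\mathbb E\hat P\|_\Omega^2,\qquad \mathbb E\,\hat y(x)^2=\mathbb E\|\hat P\|_\Omega^2\le\|\Omega\|\,\mathbb E\|f\|^2/\gamma.$$
The last bound is uniformly integrable over $X$. It therefore suffices to work with a fixed sequence $X$ satisfying Section A.3.

Fix $\tau$ small enough that $|\tau|\|\Omega\|\le\gamma/4$ for large $n$, and put $q_\tau=p\cdot g(\tau)$.

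#### B.1.1 Leverage of a neuron

Let
$$Q=\Big(\frac1N\sum_az_az_a^\top+\gamma I+\tau\Omega\Big)^{-1},$$
and let $Q_1$ be the same matrix with the first summand omitted. Put $\ell=z_1^\top Q_1z_1/N$. We claim that
$$\mathbb E|\ell-q_\tau(\theta_1)|^4\to0.\tag{10}$$
All normalized quadratic forms below have bounded moments of every order, so convergence in probability suffices.

Let $\bar z$ be the average of $z_2,\dots,z_N$. Since $Q_1^{-1}\succeq\frac12\bar z\bar z^\top$, we have $\bar z^\top Q_1\bar z\le2$. Also $\bar z=(\mathbb E\hat\eta)\mathbf 1+O_{\mathbb P}(1)$. Hence $\|Q_1\mathbf 1\|=O_{\mathbb P}(1)$. For deterministic $B$ of bounded norm, Lemma A.3 now gives
$$\frac1N\mathbb E_{\theta_1}[z_1^\top BQ_1z_1]=\frac1N\operatorname{tr}[Q_1(\zeta_{\rm s}I+\rho_{\rm s}G)B]+o_{\mathbb P}(1).\tag{11}$$

By the Poincaré inequality, the expected conditional variance of $\ell$ over $w_1$ is $O(1/N)$. Replacing or removing one neuron changes $\operatorname{tr}(G^iQ)$ by $O(1)$, so $N^{-1}\operatorname{tr}(G^iQ)$ concentrates around its mean $\hat g_i$, for $i=0,1$. Thus $\ell=p\cdot\hat g+o_{\mathbb P}(1)$.

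Define $\hat k$ from $\hat g$ as in (3). Expand $\operatorname{tr}B=\operatorname{tr}QQ^{-1}B$, and use exchangeability, $Qz_1=Q_1z_1/(1+\ell)$ and (11). This gives
$$\frac1N\operatorname{tr}B=\frac1N\mathbb E\operatorname{tr}[Q(\hat k_0I+\hat k_1G+\tau\Omega)B]+o(1).$$
Taking $B=(\hat k_0I+\hat k_1G+\tau\Omega)^{-1}G^i$ shows that every limit point of $\hat g$ is a positive solution of $(3_\tau)$. Uniqueness proves (10).

#### B.1.2 The optimal value

Fix deterministic $P_0$ with $\|P_0\|_F=O(1)$, and let $\operatorname{pen}(P)=\gamma\|P\|_F^2+\tau\|P-P_0\|_\Omega^2$. Define
$$\hat J(\tau)=\min_P\Big\{\frac1N\sum_a\|f_a-Pz_a\|^2+\operatorname{pen}(P)\Big\},\qquad J(\tau)=\min_P\Big\{\mathbb E\frac{\|f-Pz\|^2}{1+q_\tau}+\operatorname{pen}(P)\Big\}.$$
We claim that
$$\mathbb E\hat J(\tau)=J(\tau)+o(1).\tag{12}$$

Let $P$ attain $J(\tau)$ and let $P+\Delta$ attain $\hat J(\tau)$. Put $\xi_a=f_a-Pz_a$ and $\hat\xi_a=\xi_a-\Delta z_a$. The penalty is at least $\frac\gamma2\|\cdot\|_F^2-O(1)$, and $q_\tau$ is bounded. Comparing each objective with its value at zero shows that $P$ is tame and that $\mathbb E\|\hat\xi_1\|^2=O(1)$. In particular, $\mathbb E\|\xi_1\|^4=O(1)$.

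With $\Lambda=\gamma P+\tau(P-P_0)\Omega$, the optimality conditions are
$$\mathbb E\frac{\xi z^\top}{1+q_\tau}=\Lambda,\qquad \Delta=\Big(\frac1N\sum_a\xi_az_a^\top-\Lambda\Big)Q.$$
Completing the square and using exchangeability gives
$$\mathbb E\hat J(\tau)=\mathbb E\langle\xi_1,\hat\xi_1\rangle+\operatorname{pen}(P)+\langle\Lambda,\mathbb E\Delta\rangle.$$

Let $\Delta_1$ be defined like $\Delta$, with the first neuron omitted. The Sherman–Morrison formula gives
$$\Delta-\Delta_1=\hat\xi_1z_1^\top Q_1/N,\qquad \Delta_1z_1=\xi_1-(1+\ell)\hat\xi_1.$$
The first identity implies $\mathbb E\|\Delta-\Delta_1\|_F=O(N^{-1/2})$. Since $\Delta_1$ is independent of the first neuron,
$$\langle\Lambda,\mathbb E\Delta_1\rangle=\mathbb E\frac{\langle\xi_1,\Delta_1z_1\rangle}{1+q_\tau}.$$
Substituting the second identity yields
$$\mathbb E\hat J(\tau)=J(\tau)+\mathbb E\Big[\langle\xi_1,\hat\xi_1\rangle\frac{q_\tau-\ell}{1+q_\tau}\Big]+o(1).$$
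Hölder's inequality and (10) prove (12).

#### B.1.3 Differentiating the value

From now on, $P$ and $\xi$ refer to $\tau=0$, where they do not depend on $P_0$. Put
$$\|\Delta\|_*^2=\mathbb E\frac{\|\Delta z\|^2}{1+q}+\gamma\|\Delta\|_F^2,\qquad \mathcal S=\mathbb E[A\|\xi\|^2]+\|P-P_0\|_\Omega^2.$$
By Lemma A.2, $(1+q_\tau)^{-1}=(1+q)^{-1}+\tau A+O(\tau^2)$ uniformly in the type. The objective defining $J(\tau)$, evaluated at $P+\Delta$, is therefore
$$J(0)+\|\Delta\|_*^2+\tau\mathcal S+O\big(|\tau|\|\Delta\|_*+|\tau|\|\Delta\|_*^2+\tau^2\big).$$
Minimizing gives $J(\tau)=J(0)+\tau\mathcal S+O(\tau^2)$, uniformly in $n$.

For either sign of $\tau$, we also have $\hat J(\tau)\le\hat J(0)+\tau\|\hat P-P_0\|_\Omega^2$. Apply (12), let $n\to\infty$, and then let $\tau\to0$ from each side. We obtain
$$\mathbb E\|\hat P-P_0\|_\Omega^2=\mathbb E[A\|\xi\|^2]+\|P-P_0\|_\Omega^2+o(1).\tag{13}$$
The left side is minimized at $P_0=\mathbb E\hat P$. Comparing this choice with $P_0=P$ shows that
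$$\|\mathbb E\hat P-P\|_\Omega\to0,\qquad \mathrm{Dis}^j_{\rm SS}=2\,\mathbb E[A\|\xi\|^2]+o(1).\tag{14}$$

#### B.1.4 Proof of part (i)

Since $m_j=m_{\rm s}$, we drop the domain subscripts on $\rho$ and $\zeta$. Let
$$R=L(G+\omega I)^{-1},\qquad P_*=R+(1_{\mathcal H}-R\mathbf 1)\mathbf 1^\top/n,\qquad \xi_*=f-P_*z,$$
where $1_{\mathcal H}$ is the constant function. Then $P_*\mathbf 1=1_{\mathcal H}$, and both $\|P_*\|$ and $\|P_*-R\|_F$ are $O(n^{-1/2})$. Lemma A.3 gives
$$\|\mathbb E_\theta\xi_*\|\to0,\qquad \|\operatorname{Cov}_\theta(\xi_*,z)-\rho L+R(\zeta I+\rho G)\|_F\to0.$$
Averaged with weight $1/(1+q)$, this covariance is, up to $o(1)$,
$$k_1L-R\big((k_0-\gamma)I+k_1G\big)=\gamma R.$$
The operator $\Delta=P-P_*$ is tame. The optimality condition for $P$ therefore gives
$$\|\Delta\|_*^2=\mathbb E\frac{\langle\xi_*,\Delta z\rangle}{1+q}-\gamma\langle P_*,\Delta\rangle=\gamma\langle R-P_*,\Delta\rangle+o(1)\to0.$$
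We may thus replace $\xi$ by $\xi_*$ in (14). By Lemma A.3 and (8),
$$\mathbb E_\theta\|\xi_*\|^2=\rho\big(m_j-2\langle L,R\rangle+\operatorname{tr}RGR^*\big)+\zeta\big(1+\|R\|_F^2\big)+o(1)\to\rho(\mathcal I_j-\omega\mathcal I_j')+\zeta(1+\mathcal I_j').$$
This proves (5).

The risk equals $\frac12\mathrm{Dis}^j_{\rm SS}$ plus the risk of $(\mathbb E\hat P)Y$. We have shown that $\|\mathbb E\hat P-R\|_\Omega\to0$. The predictor $RY$ is linear ridge regression, and its risk tends to $\mathcal R_j(\omega)$ by (8).

#### B.1.5 Proof of part (ii)

Let $\Pi$ project $\mathcal H$ onto the orthogonal complement of the affine functions. For fixed $w$, the function $\Pi f$ consists of the Hermite terms of degree at least two in $w^\top x/\sqrt d$. The variance $w^\top\Sigma_jw/d$ of this variable concentrates at $m_j$, so $\mathbb E_\theta\|\Pi f\|^2\to\zeta_j$. Since $\Pi\mathbb E_\theta f\to0$ and $\Pi L=0$,
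$$\mathbb E_\theta\|\xi\|^2\ge\operatorname{tr}\operatorname{Cov}_\theta(\Pi f)-2\langle\Pi\operatorname{Cov}_\theta(f,z),P\rangle=\zeta_j+o(1).$$
Fatou's lemma and (14) give the lower bound.

For the upper bound, take $P_0=0$ in (13), and note that
$$J(0)+\|P\|_*^2=\mathbb E\frac{\|f\|^2}{1+q}\to\mathbb E\frac{e_j}{1+q}.$$
Since $A(1+q)\le\max_ih_i/g_i$, the first term of (13) is at most $J(0)\max_ih_i/g_i$.

For the second term, let $\tilde G$ be $G$ normalized to have unit diagonal. Keeping only the third Hermite component gives $\operatorname{Cov}_\theta(z)\succeq B\tilde G^{\circ3}B$. Here the power is entrywise, and $B$ is diagonal with entries tending uniformly to $\chi$. Bounding row sums gives
$$\|\tilde G^{\circ3}-I\|\le\|\tilde G\|^2\max_{i\ne l}|\tilde G_{il}|\to0.$$
Hence $\|P\|_*^2\ge(\mathbb E[\chi^2/(1+q)]-o(1))\|P\|_F^2$. The inequality $\|P\|_\Omega^2\le\|\Omega\|\|P\|_F^2$ completes the proof, with $K=K_0+\sigma_\varepsilon^2$. ∎

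In the remaining proofs, $\gamma=0$.

### B.2 Proof of Theorem 4.1

We first show that $\omega$ is not constant in $\psi$. Suppose it were, and put $V=\zeta_{\rm s}+\mathcal I_{\rm s}(\omega)\rho_{\rm s}$. By (6), $q=g_0V$, and $g_0$ ranges over $(0,\infty)$ as $r$ ranges over $(0,1)$. The equality $k_0=\omega k_1$ becomes
$$\mathbb E\frac{\zeta_{\rm s}-\omega\rho_{\rm s}}{1+g_0V}=0\qquad\text{for all }g_0>0.$$
Expanding at $g_0=0$ shows that $\zeta_{\rm s}-\omega\rho_{\rm s}$ is orthogonal to every power of the bounded variable $V$. Its conditional mean given $V$ is therefore zero. However, by Lemma A.1, for small $\iota>0$ the event $\{V<\iota\}$ has positive probability and forces $\zeta_{\rm s}>\omega\rho_{\rm s}$. This is a contradiction.

Choose $\psi_1,\psi_2$ with different values of $\omega$, and hence of $\kappa$. By (2) and (5),
$$\frac{D_{\rm t}(\psi)}{D_{\rm s}(\psi)}-1=\mathbb E_\mu[(\lambda^{\rm t}-\lambda^{\rm s})F_\psi(\lambda^{\rm s})].$$
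Here $F_\psi(\lambda)$ is an affine function divided by $(\phi+\kappa\lambda)^2$, and it does not depend on the target. Since $F_\psi(0)=2\mathbb E[A\rho_{\rm s}]/D_{\rm s}>0$, it has a pole at $-\phi/\kappa$. Thus $F=F_{\psi_1}-F_{\psi_2}$ is a nonconstant rational function of degree at most four. It cannot be constant on five points.

Under the theorem's hypothesis, $D_{\rm t}/D_{\rm s}$ differs at $\psi_1$ and $\psi_2$. As $\psi\to0$, (6) gives $g\to0$, $\mathbb EA\to0$ and $\omega\to\mathbb E\zeta_{\rm s}/\mathbb E\rho_{\rm s}$, so both disagreements tend to zero. Any line containing the curve would pass through the origin. Their ratio would then be constant, which is impossible. ∎

### B.3 Proof of Theorem 4.2

Put $\delta=1-r=\mathbb E[1/(1+q)]$ and $V=\zeta_{\rm s}+\rho_{\rm s}$. Implicit constants below are independent of small $\delta$. Since $g_1\le m_{\rm s}g_0$, we have $g_0\to\infty$ as $\delta\to0$.

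#### B.3.1 Reduction to one-dimensional integrals

Equations (3) and (6) give
$$r\int\frac u{u+\omega}\,d\nu=k_1g_1\le\mathbb E\frac{\rho_{\rm s}\mathcal I_{\rm s}(\omega)}{\zeta_{\rm s}+\rho_{\rm s}\mathcal I_{\rm s}(\omega)}.$$
Suppose $\mathcal I_{\rm s}(\omega)\to0$ along a sequence. Then $\omega\to0$, because $\mathcal I_{\rm s}$ is positive and increasing. The left side tends to $\nu((0,\infty))>0$ and the right side to zero, a contradiction. Hence $g_1\asymp g_0$ and $q\asymp g_0V$.

It follows that
$$g_0k_i\asymp\mathbb E\frac{g_0p_i}{1+g_0V}\to\mathbb E\frac{p_i}V\in(0,1),$$
so $k_0\asymp k_1$. All entries of $T$ are then comparable. Since $h$ is the image under $T$ of a nonnegative vector, $h_0\asymp h_1$.

Let $W=\mathbb E[g_0V/(1+g_0V)^2]\le1$. The last identity in (6) gives $h_0/g_0\asymp g_0/W$. We also have $\mathbb E[\chi^2/(1+q)]\gtrsim1/g_0$. The lower and upper bounds in Theorem 3.1(ii) are therefore comparable, respectively, to
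$$\frac{g_0}W\,\mathbb E\frac{\zeta_j\,g_0V}{(1+g_0V)^2}\qquad\text{and}\qquad\frac{g_0}W\,\mathbb E\frac{e_j}{1+g_0V}.\tag{15}$$

#### B.3.2 Evaluation of the exponents

Let $F(b)$ be positive and continuous, with at most polynomial growth, and suppose $\log F(b)=-(\alpha+o(1))b^2/2$ as $b\to-\infty$, where $\alpha\ge0$. Put $y=\min\{1,\ m_{\rm s}(\alpha+\sigma_b^{-2})\}$. We claim that
$$g_0^{-y-o(1)}\le\mathbb E\frac{F\,g_0V}{(1+g_0V)^2}\le\mathbb E\frac F{1+g_0V}\le g_0^{-y+o(1)}.\tag{16}$$

For the upper bound, take $0<y'<y$. Then $(1+g_0V)^{-1}\le(g_0V)^{-y'}$, and $\mathbb E[FV^{-y'}]$ is finite by Lemma A.1.

For the lower bound, the interval $b\in[0,1]$ contributes at least a constant times $1/g_0$. On the unit interval centered at $-\sqrt{2m_{\rm s}\log g_0}$, we have $g_0V=g_0^{o(1)}$. That interval contributes $g_0^{-m_{\rm s}(\alpha+\sigma_b^{-2})+o(1)}$. This proves (16).

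Apply (16) to $F=1$, $F=\zeta_j$ and $F=e_j$, and set
$$y_0=\min\{1,\ m_{\rm s}/\sigma_b^2\},\qquad y_j=\min\{1,\ m_{\rm s}/m_j+m_{\rm s}/\sigma_b^2\}.$$
Both $\delta$ and $W$ are $g_0^{-y_0+o(1)}$. Both expressions in (15) are therefore
$$g_0^{1+y_0-y_j+o(1)}=\delta^{-(1+y_0-y_j)/y_0+o(1)}.$$
If $y_j=1$, the ratio $(1+y_0-y_j)/y_0$ equals $1$. Otherwise $y_0=m_{\rm s}/\sigma_b^2$, and the ratio equals $\sigma_b^2(1/m_{\rm s}-1/m_j)>1$. In both cases it is $\vartheta_j$.

Finally, the law of total variance and the triangle inequality give
$$\mathrm{Dis}^j_{\rm SS}\le\mathrm{Dis}^j_{\rm I}\le2\,\mathrm{Risk}^j\le4\,\mathbb E\,\hat y(x)^2+4\operatorname{tr}\Sigma_j/d.$$
All three quantities thus have the stated exponent. ∎

### B.4 Proof of Theorem 4.3

#### B.4.1 Construction

By Lemma A.1, there is a continuous function $\bar b(u)$ at which $\zeta_{\rm s}/\rho_{\rm s}=\bar\omega(u)$. Set
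$$\bar\alpha(u)=1+\frac{\bar D(u)}{2\big(\sigma_\varepsilon^2+\mathcal I_{\rm s}(\bar\omega(u))\big)},\qquad \alpha_-=\min\bar\alpha>1.$$
Extend $\bar b$ and $\bar\alpha$ continuously by constants outside $[0,1]$. For a standard exponential variable $\Theta$, let $\pi_M$ be the law of the type given by
$$b=\bar b(\Theta/M-1),\qquad c^2=\exp\int_0^{\min(\Theta,3M)}\bar\alpha(x/M-1)\,dx.$$
This law is compactly supported and satisfies Condition 2.4.

#### B.4.2 The local limit

To prove uniform convergence, it suffices to consider $M\to\infty$ and $u_M\to u$, and to identify the limit along a further subsequence. Substitute $\Theta=M(1+u_M)+y$. Since $r=e^{-M(1+u_M)}$, the operation $r^{-1}\mathbb E$ becomes integration against $e^{-y}dy$ on $y\ge-M(1+u_M)$. In particular, (6) reads
$$\int\frac{q(y)}{1+q(y)}e^{-y}\,dy=1.\tag{17}$$

The effective ridge is a weighted average of $\zeta_{\rm s}/\rho_{\rm s}$, so it lies in the range of $\bar\omega$. Pass to a subsequence along which $\omega$ and $h/(h_0+h_1)$ converge. The biases lie in a fixed compact set, so, uniformly in $y$,
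$$g_0p_0(y)\asymp g_0p_1(y)\asymp q(y)\asymp q(0)\,\frac{c(y)^2}{c(0)^2}.$$
With $\alpha=\bar\alpha(u)$, the ratio $c(y)^2/c(0)^2$ tends pointwise to $e^{\alpha y}$. For $y\le0$ it is at most $e^{\alpha_-y}$.

If $q(0)\to0$, dominated convergence contradicts (17). If $q(0)\to\infty$, Fatou's lemma contradicts it. Along a further subsequence, therefore, $q(y)\to q_*(y)=q_*(0)e^{\alpha y}$ with $0<q_*(0)<\infty$. Moreover,
$$\frac{q(y)}{1+q(y)}e^{-y}\lesssim\min\{e^{-y},\ e^{(\alpha_--1)y}\}.$$
Each of $g_0p_i/(1+q)$, $g_0p_i/(1+q)^2$ and $g_0^2p_ip_l/(1+q)^2$ is at most a constant times $q/(1+q)$. Dominated convergence thus applies to all the integrals below.

For fixed $y$ we have $p_0(y)/p_1(y)\to\bar\omega(u)$. It follows that $\omega=k_0/k_1\to\bar\omega(u)$ and that
$$g_0p(y)\to q_*(y)\,\frac{(\bar\omega,1)}{\bar\omega+\mathcal I_{\rm s}(\bar\omega)}.$$
Integration by parts in the limit of (17) gives
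$$\int\frac{q_*}{(1+q_*)^2}e^{-y}dy=\frac1\alpha,\qquad\text{and hence}\qquad\int\frac{q_*^2}{(1+q_*)^2}e^{-y}dy=1-\frac1\alpha.$$
Using the last identity in (6), we conclude that
$$\mathbb E[Ap]=(\sigma_\varepsilon^2+\mathcal I_{\rm s})\frac{\mathbb E[A\,g_0p]}{\mathbb EA}\to(\sigma_\varepsilon^2+\mathcal I_{\rm s})(\alpha-1)\frac{(\bar\omega,1)}{\bar\omega+\mathcal I_{\rm s}}=\frac{\bar D}2\,\frac{(\bar\omega,1)}{\bar\omega+\mathcal I_{\rm s}}.$$
Substitution in (5) gives $D_j\to\bar D\,(\bar\omega+\mathcal I_j)/(\bar\omega+\mathcal I_{\rm s})$. The risk formula in Theorem 3.1(i) gives the remaining claim. ∎

### B.5 Proof of Corollary 4.4

Suppose $\mathsf a$ is strictly monotone on an interval, and let $(\Gamma_1,\Gamma_2)$ be a curve whose ratio $\Gamma_2/\Gamma_1$ stays in the image of that interval. Theorem 4.3, with $\bar D=\Gamma_1$ and $\bar\omega=\mathsf a^{-1}(\Gamma_2/\Gamma_1)$, shows that the curve is attainable. It remains to find such intervals. By (7),
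$$\mathsf a=1+\mathbb E_\mu\frac{\phi\kappa(\lambda^{\rm t}-\lambda^{\rm s})}{\phi+\kappa\lambda^{\rm s}}.$$

(a) If $\mathbb E[\lambda^{\rm t}\mid\lambda^{\rm s}]=\lambda^{\rm s}$, then $\mathcal I_{\rm t}=\mathcal I_{\rm s}$, and (5) gives $D_{\rm t}=D_{\rm s}$. Otherwise, some moment $\mathbb E[(\lambda^{\rm t}-\lambda^{\rm s})(\lambda^{\rm s})^i]$ is nonzero. Expanding at $\kappa=0$ shows that $\mathsf a$ is nonconstant, so it is strictly monotone on some open interval.

(b) For $0<\iota<1/2$, take $\phi=1$ and
$$\mu=(1-2\iota^2)\,\delta_{(1,0)}+\iota^2\delta_{(0,\,1/\iota)}+\iota^2\delta_{(1/\iota,\ \iota^{-2}-2)}.$$
Both means equal $1+\iota-2\iota^2$. By (7), $\omega=\kappa^{-1}\mathbb E(1+\kappa\lambda^{\rm s})^{-1}$, so $\kappa$ ranges over all of $(0,\infty)$. We have
$$\mathsf a=1-\frac{(1-2\iota^2)\kappa}{1+\kappa}+\iota\kappa+\frac{(1-\iota-2\iota^2)\kappa}{1+\kappa/\iota}.$$
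For $\kappa\ge\iota^{-1/2}$, the derivative in $\kappa$ is at least $\iota-(1+\kappa)^{-2}>0$. On this interval, $\mathsf a$ increases from a value at most $5\sqrt\iota$ to infinity. Choosing $5\sqrt\iota<\min\Gamma_2/\Gamma_1$ completes the proof. ∎

### B.6 Proof of Corollary 4.5

We have $\mathcal R_{\rm s}'=(\sigma_\varepsilon^2-\omega)\mathcal I_{\rm s}''$. Since $\nu$ is not a point mass, Cauchy–Schwarz gives $\mathcal I_{\rm s}''=(1/\kappa)''<0$. We can therefore choose $\omega_0$ at which both $\mathsf a'$ and $\mathcal R_{\rm s}'$ are nonzero.

For $a_0>0$ with $a_0\ne\mathsf a(\omega_0)$, define
$$D(\omega)=\frac{b_0}{\mathsf a(\omega)-a_0},$$
where the sign of $b_0$ makes $D(\omega_0)>0$. Then $\mathsf aD=a_0D+b_0$, so $(D,\mathsf aD)$ lies on a line of slope $a_0$. Also $D'=-D\mathsf a'/(\mathsf a-a_0)$, which is nonzero at $\omega_0$.

Choose $a_0$ on the side of $\mathsf a(\omega_0)$ that gives $D'$ and $\mathcal R_{\rm s}'$ opposite signs at $\omega_0$. Avoid the single value for which $a_0\mathcal R_{\rm s}'=\mathcal R_{\rm t}'$ there. For small $|\iota|$, rescale $b_0$ so that $D'/2=-(1+\iota)\mathcal R_{\rm s}'$ at $\omega_0$. The limiting risks $D/2+\mathcal R_{\rm s}$ and $\mathsf aD/2+\mathcal R_{\rm t}$ then have derivatives
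$$-\iota\,\mathcal R_{\rm s}'\qquad\text{and}\qquad\mathcal R_{\rm t}'-(1+\iota)a_0\mathcal R_{\rm s}'$$
at $\omega_0$. For a small nonzero $\iota$ of the appropriate sign, these are nonzero and have opposite signs. The same holds on an interval around $\omega_0$. Apply Theorem 4.3 with $\bar\omega$ traversing this interval and $\bar D=D\circ\bar\omega$. ∎
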